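\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\HH}{\mathbb H}
\newcommand{\EE}{\mathbb E}
\newcommand{\FF}{\mathcal F}
\newcommand{\OO}{\mathcal O}
\newcommand{\PP}{\mathsf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{Step #1.}}

\title{Adapted Solvability and Approximate Controllability of a Nonlocal Stochastic Heat Equation with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study a heat equation with memory, an interior control and one Brownian motion, whose initial state is an affine function of the time integral of the solution. Adaptedness forces the nonlocal term to be deterministic, so the control must remove the noise from it exactly. We assume that the memory kernel is entire of exponential type, that the noise coefficient is bounded and Lipschitz, and that the regions involved satisfy a non-touching condition. We prove that approximate controllability to random targets is then equivalent to two conditions. First, the noise vanishes on the nonlocal region and is separated from it by the control region. Second, either the closed control region contains the nonlocal region, or the inverse function of the memory symbol is not rational. For additive noise, the first condition is necessary and sufficient for some control to produce an adapted solution. In particular, an arbitrarily small memory term can make an uncontrollable system controllable. We close with examples.
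\end{abstract}

\noindent\textbf{\textit{Mathematics Subject Classification:}} 93B05, 60H15, 45K05, 35R09.

\section{Introduction}

We ask when a control can make the following problem solvable by an adapted process, and which final states can then be approached:
\begin{equation}\label{sys}
\begin{cases}
\mathrm dy=\Big[\Delta y+\displaystyle\int_0^t\theta(t-s)\Delta y(s)\dd s+\one_\omega u\Big]\mathrm dt+g(x,y)\dd W(t),& t\in J=[0,c],\ x\in D,\\[2mm]
y=0,& t\in J,\ x\in\partial D,\\[1mm]
y(0,x)=y_0(x)+b(x)\displaystyle\int_0^c y(s,x)\dd s,& x\in D.
\end{cases}
\end{equation}
Here $D\subset\mathbb R^d$ is a bounded connected open set with smooth boundary, and $y_0\in L^2(D)$. The process $W$ is a real Brownian motion that generates the filtration. The control $u$ is adapted and square integrable, and it acts in a nonempty open set $\omega\subset D$. We call $\OO=\{x\in D:b(x)\neq0\}$ the \emph{nonlocal region}.

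Nonlocal initial conditions for evolution equations go back to Byszewski \cite{Bys}. Ly, Kasinathan, Kasinathan, Chalishajar and Diop \cite{Ly}, following Ding and Li \cite{DL}, consider stochastic integrodifferential systems with $y(0)=\int_0^c\zeta(s,y(s))\dd s$. They state that growth and boundedness conditions, together with approximate controllability of the linear part, give approximate controllability within the class of adapted mild solutions. System \eqref{sys} is their model equation with an interior control, an affine $\zeta$ and no nonlinear drift.

Adaptedness has a consequence that is not examined in \cite{Ly}. The variable $y(0)$ is deterministic, and so the integral that equals it must be deterministic too. The fixed point map of \cite{Ly} does not enforce this. We show in Section \ref{sec:ex} that the example given there, with kernel $e^{-t}$, reaches no final state other than zero. The theory of stochastic boundary value problems avoids the difficulty by admitting anticipating solutions \cite{OP,AF}. We keep adaptedness and ask whether the control can meet the constraint. Almost sure terminal constraints with finite-energy controls have been studied in finite dimensions by Dokuchaev \cite{Dok} and by Bank and Vo\ss\ \cite{BV}. Keeping a disturbance out of an output is the classical decoupling problem \cite{Cur}.

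Much is known when the initial state is prescribed. The deterministic heat equation with memory inherits approximate controllability from the heat equation \cite{BI,HP}, but in general it loses null controllability \cite{GI,HP}. Moving controls can bring both the state and a memory integral to zero \cite{CZZ}. Ervedoza \cite{Erv} relates exact linear constraints on a trajectory to unique continuation. For stochastic heat equations with a drift control, see \cite{Lu,HSP}. We know of no earlier necessary and sufficient condition for a stochastic heat equation with an integral initial condition.

To state ours, call the connected components of $D\setminus\overline\omega$ \emph{chambers}. Let
\[
\Sigma=\OO\cup\bigcup\{\text{chambers that meet }\OO\},\qquad N=\bigcup\{\text{all other chambers}\}.
\]
Call $\theta$ \emph{degenerate} if the inverse function of $\lambda\mapsto\lambda/(1+\hat\theta(\lambda))$ near infinity is rational, where $\hat\theta$ is the Laplace transform. The two conditions are:
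\begin{enumerate}
\item[\textbf{(S)}] $g(x,r)=0$ for all $x\in\Sigma$ and $r\in\mathbb R$.
\item[\textbf{(M)}] $\OO\subset\overline\omega$, or $\theta$ is not degenerate.
\end{enumerate}
Condition (S) says that there is no noise in $\OO$ and that every path in $D$ from $\OO$ to the noise meets $\overline\omega$.

Suppose that $\theta$ is entire of exponential type, $g$ is bounded and Lipschitz, $b\neq0$ is continuous, $\partial\omega$ has measure zero, and $\Sigma$ is at positive distance from $N$. Our contributions are the following.
\begin{itemize}
\item If $g$ does not depend on the state, some control produces an adapted solution if and only if (S) holds (Theorem \ref{thm:exist}).
\item System \eqref{sys} is approximately controllable to square integrable random targets if and only if (S) and (M) hold (Theorem \ref{thm:main}). The criterion does not depend on $c$, $y_0$ or the size of $b$.
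\item The only degenerate exponential polynomials are $ae^{at}$, $a\in\mathbb R$. Hence, if (S) holds and $\OO\not\subset\overline\omega$, the system is uncontrollable without memory and controllable for $\theta(t)=\varepsilon e^{-t}$ with any $\varepsilon>0$.
\end{itemize}

Section \ref{sec:pre} collects the tools. Section \ref{sec:exist} treats existence and Section \ref{sec:ac} treats controllability. Section \ref{sec:ex} contains the examples.

\section{Preliminary results}\label{sec:pre}

Let $\HH=L^2(D)$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. An element of $\HH$ \emph{vanishes on} a set if it is zero almost everywhere there. We write $(\phi*\psi)(t)=\int_0^t\phi(t-s)\psi(s)\dd s$. Constants $C$ may change from line to line.

\subsection{Wiener Process}

Let $(\FF_t)$ be the augmented filtration of $W$ on $(\Omega,\FF,\mathbb P)$, and put $\|\xi\|_2=(\EE\|\xi\|^2)^{1/2}$. The space of predictable square integrable processes is $L^2_\FF(J;\HH)$. We always take predictable versions of adapted mean-square continuous processes. Every $\FF_0$-measurable variable is deterministic. For $\xi\in L^2(\Omega,\FF_c;\HH)$ we have $\EE[\xi\mid\FF_t]\to\xi$ in mean square as $t\uparrow c$.

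We use the It\^o isometry, the stochastic Fubini theorem and martingale representation in Hilbert spaces \cite{DZ}. The last of these, applied in $L^2(J;\HH)$, gives the following.

\begin{lemma}\label{lem:rep}
Every $u\in L^2_\FF(J;\HH)$ can be written as $u(s)=\EE u(s)+\int_0^s\psi(s,r)\dd W(r)$, where $\psi$ is predictable in $r$ and $\EE\int_0^c\int_r^c\|\psi(s,r)\|^2\dd s\dd r<\infty$.
\end{lemma}

\subsection{Integrodifferential Equation}

Let $A=\Delta$ with $\mathcal D(A)=H^2(D)\cap H^1_0(D)$, and let $T(t)=e^{tA}$. Fix an orthonormal basis with $Ae_n=-\lambda_ne_n$. Throughout the paper we assume:
\begin{enumerate}
\item[\textbf{(R)}] $\theta$ is real and extends to an entire function with $|\theta(z)|\le Ce^{C|z|}$.
\end{enumerate}
This covers all finite sums of exponentials, and $\theta=0$.

The Laplace transform is a bijection from the entire functions of exponential type onto the functions that are holomorphic near $\infty$ and vanish at $\infty$. Its inverse is $F\mapsto\frac1{2\pi i}\oint e^{\lambda t}F(\lambda)\dd\lambda$, the integral being taken over a large circle \cite[Chapter 5]{Boas}. Put $a=\theta(0)$. The \emph{memory symbol}
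\[
m(\lambda)=\frac{\lambda}{1+\hat\theta(\lambda)}=\lambda-a+O(1/\lambda)
\]
is univalent near $\infty$. Its inverse therefore has the form
\begin{equation}\label{Lambda}
\Lambda(\mu)=\mu+a+\hat\rho(\mu),
\end{equation}
where $\rho$ is entire of exponential type and real on $\mathbb R$. By definition, $\theta$ is degenerate when $\Lambda$ is rational.

\begin{lemma}\label{lem:exp}
An exponential polynomial $\theta$ is degenerate if and only if $\theta(t)=ae^{at}$ for some $a\in\mathbb R$.
\end{lemma}

\begin{proof}
Here $m$ is rational. Its inverse is rational exactly when $m$ has degree one, that is, when $m(\lambda)=\lambda-a$. This means $\hat\theta(\lambda)=a/(\lambda-a)$.
\end{proof}

The resolvent operator \cite{Gri} is given by $\Re(t)e_n=r_n(t)e_n$, where $r_n'=-\lambda_n(r_n+\theta*r_n)$ and $r_n(0)=1$. Thus $\hat\Re(\lambda)=\frac m\lambda(m-A)^{-1}$, with $m=m(\lambda)$. We express $\Re$ through $T$. This is a form of subordination \cite[Chapter 4]{Pru}; related formulas are used in \cite{HP,WZZ}. Define the entire function
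\[
k(t,s)=\frac1{2\pi i}\oint\frac{m(\lambda)}{\lambda^2}\,e^{\lambda t-sm(\lambda)}\dd\lambda,\qquad k_j=(-\partial_s)^jk.
\]
It is real for real arguments, $k(t,t)=e^{at}$, and $|k_j|\le C^{j+1}$ on $J\times J$. Set
\[
(\mathcal K\phi)(t)=\int_0^tk(t,s)\phi(s)\dd s,\qquad
(\mathcal V\phi)(t)=(\mathcal K\phi)'(t)=e^{at}\phi(t)+\int_0^t\partial_tk(t,s)\phi(s)\dd s .
\]
For fixed $s$, the function $\lambda^{-2}m\,e^{s(\lambda-m)}$ is holomorphic near $\infty$ and vanishes there. So it is the Laplace transform of $r\mapsto k(s+r,s)$. If $e^{-\gamma t}\phi$ is integrable for some $\gamma$, Fubini's theorem gives, for large real $\lambda$,
\begin{equation}\label{lap}
\widehat{\mathcal K\phi}(\lambda)=\frac m{\lambda^2}\hat\phi(m),\qquad
\widehat{\mathcal V\phi}(\lambda)=\frac m\lambda\hat\phi(m).
\end{equation}
Consequently
\begin{equation}\label{sub}
\Re(\cdot)h=\mathcal V\big(T(\cdot)h\big),\qquad K(t):=\int_0^t\Re(s)\dd s=\int_0^tk(t,s)T(s)\dd s .
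\end{equation}
These operators are self-adjoint and strongly continuous in $t$. For $K_j(t)=\int_0^tk_j(t,s)T(s)\dd s$, integration by parts yields
\begin{equation}\label{ibp}
AK_j(t)=k_j(t,t)T(t)-k_j(t,0)I+K_{j+1}(t).
\end{equation}
In particular, $AK(t)$ is bounded uniformly on $J$, and $K(t)$ is compact.

\begin{lemma}[\cite{LR,FI}]\label{lem:heat}
The equation $w'=Aw+\one_\omega f$ is null controllable and approximately controllable in $\HH$, in every time $\tau>0$, with $f\in L^2(0,\tau;\HH)$. By duality, $\one_\omega T(t)p=0$ on $(0,\tau)$ implies $p=0$.
\end{lemma}

The operator $\mathcal V$ is a Volterra operator of the second kind with a scalar kernel. It is therefore injective and commutes with $\one_\omega$. So \eqref{sub} gives
\begin{equation}\label{uc}
\one_\omega\Re(t)p=0\ \text{ on }(0,\tau)\quad\Longrightarrow\quad p=0 .
\end{equation}

For an open set $U$, let $\mathcal A(U)$ be the space of $f\in L^2_{\rm loc}(U)$ with the following property: for each $U'\Subset U$ there is $C$ such that $\|\Delta^jf\|_{L^2(U')}\le C^{j+1}(2j)!$ for all $j\ge0$.

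\begin{lemma}[Kotake--Narasimhan \cite{KN}]\label{lem:KN}
Every element of $\mathcal A(U)$ is real analytic in $U$.
\end{lemma}

\begin{lemma}\label{lem:an}
Let $\tau\in(0,c]$. If $h\in\HH$ and $v\in L^2(0,\tau;\HH)$ vanish on an open set $U\subset D$, then $K(\tau)h$ and $\int_0^\tau K(t)v(t)\dd t$ belong to $\mathcal A(U)$.
\end{lemma}

\begin{proof}
Let $U'\Subset U$ and $\ell=\dist(U',\mathbb R^d\setminus U)$. For $\operatorname{Re}z>0$,
\[
T(z)h=(4\pi z)^{-1/2}\int_{\mathbb R}e^{-r^2/(4z)}\cos(r\sqrt{-A})h\dd r .
\]
By finite speed of propagation, the integrand vanishes on $U'$ when $|r|<\ell$. On the circle $|z-s|=s/2$ we have $|z|\ge s/2$ and $\operatorname{Re}(1/z)\ge2/(3s)$. Hence $\|T(z)h\|_{L^2(U')}\le\sqrt3\,e^{-\ell^2/(6s)}\|h\|$ there. Cauchy's estimate gives, for all $s>0$,
\[
\|A^jT(s)h\|_{L^2(U')}\le\sqrt3\,j!\,(2/s)^je^{-\ell^2/(6s)}\|h\|\le\sqrt3\,(12/\ell^2)^j(2j)!\,\|h\| .
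\]
The same bound holds with $v(t)$ in place of $h$. Now integrate, using \eqref{sub}.
\end{proof}

\section{Existence of mild solutions of system \eqref{sys}}\label{sec:exist}

For $h\in\HH$ we write $g(h)$ for the function $x\mapsto g(x,h(x))$. Our notion of mild solution is that of \cite{Ly}.

\begin{definition}
Let $u\in L^2_\FF(J;\HH)$. A \emph{mild solution} of \eqref{sys} is an adapted process $y\in C(J;L^2(\Omega;\HH))$ such that $y(0)=y_0+b\int_0^cy(s)\dd s$ and, for all $t\in J$,
\begin{equation}\label{mild}
y(t)=\Re(t)y(0)+\int_0^t\Re(t-s)\one_\omega u(s)\dd s+\int_0^t\Re(t-s)g(y(s))\dd W(s).
\end{equation}
We then call $(y,u)$ an \emph{admissible pair}. System \eqref{sys} is \emph{approximately controllable} if the final states $y(c)$ of admissible pairs are dense in $L^2(\Omega,\FF_c;\HH)$.
\end{definition}

The following hypotheses are in force in Sections \ref{sec:exist} and \ref{sec:ac}.
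\begin{enumerate}
\item[\textbf{(H1)}] $g:\overline D\times\mathbb R\to\mathbb R$ is bounded and Lipschitz.
\item[\textbf{(H2)}] $b\in C(\overline D)$ is not identically zero, and $\partial\omega$ has Lebesgue measure zero.
\item[\textbf{(H3)}] $N=\emptyset$ or $\dist(\Sigma,N)>0$.
\end{enumerate}

For an admissible pair, $b\int_0^cy\dd s=y(0)-y_0$ is deterministic. On the other hand, the stochastic Fubini theorem gives
\begin{equation}\label{int}
\int_0^cy\dd s=K(c)y(0)+\int_0^cK(c-s)\one_\omega u(s)\dd s+\int_0^cK(c-s)g(y(s))\dd W(s).
\end{equation}

We begin with a constraint at the final time. It holds in any separable Hilbert space, for any strongly continuous family $\Re$ with $\Re(0)=I$, and for nonlinear nonlocal terms.

\begin{lemma}\label{lem:term}
Let $F\in L^2_\FF(J;\HH)$, and let $G$ be a bounded, adapted, mean-square continuous $\HH$-valued process. Let
\[
y(t)=\Re(t)y(0)+\int_0^t\Re(t-s)F(s)\dd s+\int_0^t\Re(t-s)G(s)\dd W(s),\qquad y(0)\in\HH .
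\]
Let $\zeta:J\times\HH\to\HH$ be continuous. Suppose that for $t>0$ it has a uniformly bounded G\^ateaux derivative $\zeta'(t,\cdot)$ in the second variable, and that $\zeta'$ is strongly continuous on $(0,c]\times\HH$. If $\int_0^c\zeta(s,y(s))\dd s$ is deterministic, then
\[
\zeta'(c,y(c))G(c)=0\quad\text{almost surely.}
\]
\end{lemma}

\begin{proof}
Put $t=c-\varepsilon$ and $\Gamma_t=\zeta'(t,y(t))G(t)$. For $s\in[t,c]$ let $\beta_s=W(s)-W(t)$ and
\[
y^+(s)=\int_t^s\Re(s-r)F(r)\dd r+\int_t^s\Re(s-r)G(r)\dd W(r),\qquad y^-(s)=y(s)-y^+(s).
\]
Then $y^-(s)$ is $\FF_t$-measurable. All limits below are taken as $\varepsilon\to0$ and are uniform in $s\in[t,c]$.

The Cauchy--Schwarz inequality and the It\^o isometry give $\|y^+(s)-\beta_sG(t)\|_2=o(\varepsilon^{1/2})$. Moreover,
\[
\zeta(s,y(s))-\zeta(s,y^-(s))=L_sy^+(s),\qquad L_s=\int_0^1\zeta'\big(s,y^-(s)+\alpha y^+(s)\big)\dd\alpha .
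\]
The variables $y^-(s)+\alpha y^+(s)$ tend to $y(c)$ in mean square, uniformly in $\alpha$. By bounded convergence, both $L_sG(t)$ and $\Gamma_t$ tend to $\Gamma_c$ in $L^4(\Omega;\HH)$. Since $\EE\beta_s^4\le3\varepsilon^2$, we get $\|L_sy^+(s)-\beta_s\Gamma_t\|_2=o(\varepsilon^{1/2})$. Hence, in $L^2(\Omega;\HH)$,
\[
\int_t^c\big[\zeta(s,y(s))-\zeta(s,y^-(s))\big]\dd s=\Gamma_t\int_t^c\beta_s\dd s+o(\varepsilon^{3/2}).
\]
The left side is $\FF_t$-measurable, because the integral of $\zeta(s,y(s))$ over $J$ is deterministic. It is therefore orthogonal to the first term on the right, whose norm is $(\varepsilon^3/3)^{1/2}\|\Gamma_t\|_2$. It follows that $\|\Gamma_t\|_2\to0$, so $\Gamma_c=0$.
\end{proof}

For \eqref{sys}, the lemma says that $g(y(c))$ vanishes on $\OO$. We next propagate this through a chamber.

\begin{lemma}\label{lem:prop}
Let $U\subset D\setminus\overline\omega$ be a connected open set that meets $\OO$, and suppose that $g=0$ on $U\times\mathbb R$. Let $B\subset D\setminus\overline\omega$ be an open ball with centre in $U$. Then, for every admissible pair, $g(y(c))$ vanishes on $B$ almost surely.
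\end{lemma}

\begin{proof}
\step1 We reduce to a deterministic statement. By \eqref{int} and Lemma \ref{lem:rep},
\[
\int_0^cy\dd s=\EE\int_0^cy\dd s+\int_0^cZ(r)\dd W(r),
\]
where
\[
Z(r)=K(c-r)g(y(r))+\int_0^{c-r}K(t)\one_\omega\psi(c-t,r)\dd t .
\]
Since $b\int_0^cy\dd s$ is deterministic, $bZ(r)=0$ almost surely for almost every $r$. Also $\|K(t)\|\le Ct$, so
\[
\|Z(r)\|_2^2\le C(c-r)^2+C(c-r)^3\,\EE\int_r^c\|\psi(s,r)\|^2\dd s .
\]
The last expectation is integrable in $r$. We can therefore choose $r_n\uparrow c$ with $bZ(r_n)=0$ almost surely and $\|Z(r_n)\|_2\to0$. Along a subsequence, $Z(r_n)\to0$ and $g(y(r_n))\to g(y(c))$ almost surely.

Fix a sample point outside the exceptional null set. Put $\tau_n=c-r_n$, $h_n=g(y(r_n))$ and $h=g(y(c))$. Then $h_n\to h$, and
\[
z_n:=Z(r_n)=K(\tau_n)h_n+\int_0^{\tau_n}K(t)v_n(t)\dd t\longrightarrow0 .
\]
Here $v_n\in L^2(0,\tau_n;\HH)$ vanishes outside $\omega$, $h_n$ vanishes on $U$, and $z_n$ vanishes on $\OO$. By Lemmas \ref{lem:KN} and \ref{lem:an}, $z_n$ is analytic in $U$. We obtain
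\begin{equation}\label{zn}
z_n=0\ \text{ on }U,\qquad z_n-K(\tau_n)h_n\in\mathcal A(B).
\end{equation}

\step2 We construct a right inverse of $\Delta$ that preserves vanishing near the centre of $B$. Write $B=\{|x|<R\}$, and choose $B_0=\{|x|<R_0\}\subset U$ with $0<R_0<R$. Let $Y\neq0$ be a homogeneous harmonic polynomial of degree $l$. Let $\PP$ be the orthogonal projection of $L^2(B)$ onto the functions of the form $f(|x|)Y(x)$. We apply it to elements of $\HH$ after restricting them to $B$. This projection acts on each sphere separately and commutes with $\Delta$ in the sense of distributions. In particular it preserves $\mathcal A(B)$.

Let $\mathbb X$ be the space of functions in the range of $\PP$ that vanish on $B_0$. With $\nu=d+2l$, define $\mathcal I:\mathbb X\to\mathbb X$ by
\[
\mathcal I(fY)(x)=Y(x)\int_{R_0}^{|x|}r^{1-\nu}\int_{R_0}^rs^{\nu-1}f(s)\dd s\dd r,\qquad R_0\le|x|<R .
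\]
Since $\Delta(fY)=(f''+\frac{\nu-1}rf')Y$, we have $\Delta\mathcal I=I$ in $B$. On the radial factor, $\mathcal I$ is a Volterra operator on $L^2(R_0,R)$ with bounded kernel. So its spectral radius is zero. The series
\[
\Phi_\tau=\sum_{j\ge0}k_j(\tau,0)\,\mathcal I^j
\]
therefore converges in norm, uniformly for $\tau\in J$. Since $k(0,0)=1$, the spectrum of $\Phi_0$ is $\{1\}$, and $\Phi_0$ is invertible.

\step3 We claim that, if $\tau\in(0,c]$ and $\eta\in\HH$ vanishes on $B_0$, then
\begin{equation}\label{claim}
\PP K(\tau)\eta+\mathcal I\Phi_\tau\PP\eta\in\mathcal A(B).
\end{equation}
Put
\[
f_j=\PP K_j(\tau)\eta+\sum_{i\ge0}k_{j+i}(\tau,0)\,\mathcal I^{i+1}\PP\eta .
\]
Then $f_0$ is the function in \eqref{claim}, and $\|f_j\|_{L^2(B)}\le C^{j+1}$. Apply $\Delta$ and use \eqref{ibp}. The two terms containing $k_j(\tau,0)\PP\eta$ cancel, which leaves $\Delta f_j=f_{j+1}+k_j(\tau,\tau)\PP T(\tau)\eta$. By induction,
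\[
\Delta^jf_0=f_j+\sum_{i<j}k_i(\tau,\tau)\,\PP A^{j-1-i}T(\tau)\eta .
\]
Since $\|A^iT(\tau)\|\le i!\,\tau^{-i}$, this has norm at most $C^{j+1}j!$, with $C$ depending on $\tau$ and $\eta$. This proves \eqref{claim}.

\step4 By \eqref{zn} and \eqref{claim}, the function $\PP z_n+\mathcal I\Phi_{\tau_n}\PP h_n$ is analytic in $B$. It vanishes on $B_0$, so it is zero. Letting $n\to\infty$ gives $\mathcal I\Phi_0\PP h=0$, and hence $\PP h=0$. As $Y$ is arbitrary, completeness of the spherical harmonics gives $h=0$ on $B$.
\end{proof}

\begin{lemma}\label{lem:nec}
Condition (S) holds in each of the following cases:
\begin{enumerate}
\item[(i)] $g$ does not depend on its second variable, and an admissible pair exists;
\item[(ii)] system \eqref{sys} is approximately controllable.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal Z$ be the largest open subset of $D$ such that $g=0$ on $\mathcal Z\times\mathbb R$. Suppose that $E\subset D$ is open and that $g(y(c))$ vanishes on $E$ almost surely for every admissible pair. Then $E\subset\mathcal Z$. This is clear in case (i). In case (ii), let $y(c)$ tend to a constant function $r$ and use (H1).

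Lemma \ref{lem:term} with $\zeta(t,h)=bh$ now gives $\OO\subset\mathcal Z$. Let $V$ be a chamber that meets $\OO$, and let $U$ be a component of $V\cap\mathcal Z$ that meets $\OO$. By Lemma \ref{lem:prop}, every open ball in $V$ with centre in $U$ lies in $\mathcal Z$, and hence in $U$. So $U$ is both open and closed in $V$, and $U=V$.
\end{proof}

For the converse we must keep the noise out of $\Sigma$ with finite energy, although its support may touch $\partial\Sigma$. We use an inverse-square absorption and an estimate of the type introduced by Everitt and Giertz \cite{EG}. Put $\delta(x)=\dist(x,\Sigma)$. Let $\HH_\delta$ be the Hilbert space of those $h\in\HH$ that vanish on $\{\delta=0\}$ and satisfy $\|h\|_\delta:=\|h/\delta\|_{L^2(\{\delta>0\})}<\infty$.

\begin{lemma}\label{lem:shield}
There are uniformly bounded linear operators $\Re_0(t)$ on $\HH$, $t\in J$, and a bounded linear map $\mathcal U:\HH_\delta\to L^2(J;\HH)$, with the following property. For $h\in\HH_\delta$ and $t\in J$, the function $\Re_0(t)h$ vanishes on $\Sigma$, and
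\begin{equation}\label{shield}
\Re_0(t)h=\Re(t)h+\int_0^t\Re(t-s)\one_\omega(\mathcal Uh)(s)\dd s .
\end{equation}
\end{lemma}

\begin{proof}
\step1 We first treat the heat equation. Let $q_\varepsilon=2(\delta+\varepsilon)^{-2}$, so that $|\nabla q_\varepsilon|^2\le2q_\varepsilon^3$. Let $S_\varepsilon$ be the contraction semigroup generated by $A-\one_{D\setminus N}q_\varepsilon$. For $h\ge0$, the comparison principle shows that $S_\varepsilon(t)h$ is nonnegative and decreases as $\varepsilon\downarrow0$. Hence $S_\varepsilon(t)$ converges strongly to a contraction $S(t)$, which is strongly measurable in $t$.

Let $h\in\HH_\delta$ and $w_\varepsilon(t)=S_\varepsilon(t)h$. Testing the equation with $q_\varepsilon w_\varepsilon$ gives
\begin{align*}
\frac12\frac{\mathrm d}{\mathrm dt}\int_Dq_\varepsilon w_\varepsilon^2
&=-\int_D\big(q_\varepsilon|\nabla w_\varepsilon|^2+w_\varepsilon\nabla q_\varepsilon\cdot\nabla w_\varepsilon\big)-\int_{D\setminus N}q_\varepsilon^2w_\varepsilon^2\\
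&\le\int_D\frac{|\nabla q_\varepsilon|^2}{4q_\varepsilon}w_\varepsilon^2-\int_{D\setminus N}q_\varepsilon^2w_\varepsilon^2
\le-\frac12\int_Dq_\varepsilon^2w_\varepsilon^2+\int_Nq_\varepsilon^2w_\varepsilon^2 .
\end{align*}
By (H3), the last integral is at most $C\|h\|^2$, uniformly in $\varepsilon$. Therefore
\[
\sup_{t\in J}\int_Dq_\varepsilon w_\varepsilon(t)^2+\int_0^c\|q_\varepsilon w_\varepsilon\|^2\dd t\le C\|h\|_\delta^2 .
\]
Since $q_\varepsilon=2\varepsilon^{-2}$ on $\Sigma$, the first bound shows that $S(t)h$ vanishes on $\Sigma$. By the second, $-\one_{D\setminus N}q_\varepsilon w_\varepsilon$ has a weak limit point $v$ in $L^2(J;\HH)$, of norm at most $C\|h\|_\delta$. Passing to the limit in Duhamel's formula gives
\begin{equation}\label{duh}
S(t)h=T(t)h+\int_0^tT(t-s)v(s)\dd s,\qquad t\in J .
\end{equation}
Thus $v=(\partial_t-\Delta)S(\cdot)h$ as a distribution. So $v$ depends linearly on $h$ and vanishes on the open set $\Sigma$. It also vanishes on $N$, and hence on every chamber. By (H2), $v=\one_\omega v$.

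\step2 Define $\Re_0(\cdot)h=\mathcal V(S(\cdot)h)$ for $h\in\HH$, and $\mathcal Uh=\mathcal Vv+\theta*\mathcal Vv$ for $h\in\HH_\delta$. The kernels are scalar, so for $h\in\HH_\delta$ the function $\Re_0(t)h$ vanishes on $\Sigma$ and $\mathcal Uh=\one_\omega\mathcal Uh$.

Extend $v$ by zero beyond $c$, and let $w$ be the right side of \eqref{duh} on $[0,\infty)$. By \eqref{lap},
\[
\widehat{\mathcal Vw}(\lambda)=\frac m\lambda(m-A)^{-1}\big(h+\hat v(m)\big)=\hat\Re(\lambda)\Big(h+\big(1+\hat\theta(\lambda)\big)\widehat{\mathcal Vv}(\lambda)\Big).
\]
Inverting the transform and restricting to $J$ gives \eqref{shield}.
\end{proof}

\begin{lemma}\label{lem:build}
Assume (S). There is a deterministic $\bar y\in C(J;\HH)$ with the following property. Let $\tilde u\in L^2_\FF(J;\HH)$ and $\tilde y=\Re*(\one_\omega\tilde u)$, and suppose that $b\int_0^c\tilde y\dd s=0$. Then the equation
\begin{equation}\label{X}
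X(t)=\int_0^t\Re_0(t-s)\,g\big(\bar y(s)+\tilde y(s)+X(s)\big)\dd W(s)
\end{equation}
has a unique adapted mean-square continuous solution, and $y=\bar y+\tilde y+X$ is a mild solution of \eqref{sys} for some control.
\end{lemma}

\begin{proof}
\step1 Consider the map from $\HH\times L^2(J;\HH)$ to $\HH$ given by
\[
(h,v)\longmapsto h-bK(c)h-b\int_0^cK(c-s)\one_\omega v(s)\dd s .
\]
Its range contains the range of the Fredholm operator $I-bK(c)$, so it is closed. If $p$ is orthogonal to it, then $p=K(c)(bp)$ and $\one_\omega K(t)(bp)=0$ on $J$. Differentiating and using \eqref{uc} gives $bp=0$, and so $p=0$. Thus the map is onto. Let $(h,\bar u)$ be a preimage of $y_0$, and put $\bar y=\Re(\cdot)h+\Re*(\one_\omega\bar u)$. Then $\bar y(0)=y_0+b\int_0^c\bar y\dd s$.

\step2 Let $G$ be a bounded predictable $\HH_\delta$-valued process. Let $\sigma_s$ be the right shift on $L^2(J;\HH)$, so that $(\sigma_sv)(t)=\one_{\{t>s\}}v(t-s)$. Define the $L^2(J;\HH)$-valued It\^o integral
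\[
u_G=\int_0^c\sigma_s\,\mathcal UG(s)\dd W(s).
\]
Its restriction to $(0,t)$ is $\FF_t$-measurable for each $t$, so $u_G$ has a version in $L^2_\FF(J;\HH)$. Bounded linear maps commute with the It\^o integral. Hence \eqref{shield} gives
\begin{equation}\label{conv}
\int_0^t\Re_0(t-s)G(s)\dd W(s)=\int_0^t\Re(t-s)\one_\omega u_G(s)\dd s+\int_0^t\Re(t-s)G(s)\dd W(s).
\end{equation}
This process is mean-square continuous and vanishes on $\Sigma$.

\step3 By (S) and (H1), $|g(x,r)|\le C\delta(x)$. So $h\mapsto g(h)$ maps $\HH$ into a bounded subset of $\HH_\delta$, and it is continuous by dominated convergence. Step 2 therefore applies to the right side of \eqref{X}.

The map $h\mapsto g(h)$ is also Lipschitz in $\HH$. Hence the right side of \eqref{X} is a contraction in $X$ for the norm $\sup_te^{-\gamma t}\|X(t)\|_2$, when $\gamma$ is large. Let $X$ be the fixed point and $G=g(y)$. By \eqref{conv}, $y$ satisfies \eqref{mild} with $u=\bar u+\tilde u+u_G$. Finally, $y(0)=\bar y(0)$ and $b\int_0^cy\dd s=b\int_0^c\bar y\dd s$, so the nonlocal condition holds.
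\end{proof}

\begin{theorem}\label{thm:exist}
Assume (R) and (H1)--(H3), and let $c>0$ and $y_0\in\HH$. If (S) holds, system \eqref{sys} has an admissible pair. If $g$ does not depend on the state, (S) is also necessary for this.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:build} with $\tilde u=0$, and Lemma \ref{lem:nec}(i).
\end{proof}

\begin{remark}
For state-dependent noise, (S) is not necessary for existence alone. If $y_0=0$ and $g(\cdot,0)=0$, then $(0,0)$ is an admissible pair.
\end{remark}

\section{Approximate controllability results}\label{sec:ac}

We now need controls that move the final state and leave the nonlocal term unchanged. For $\tau\in(0,c]$, put
\[
E_\tau=\Big\{\int_0^\tau\Re(t)\one_\omega v(t)\dd t\ :\ v\in L^2(0,\tau;\HH),\quad b\int_0^\tau K(t)\one_\omega v(t)\dd t=0\Big\}.
\]
These are the states reached at time $\tau$ by deterministic trajectories that start from zero and whose time integral vanishes on $\OO$. The control is $v(\tau-\cdot)$.

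\begin{lemma}\label{lem:dense}
If (M) holds, then $E_\tau$ is dense in $\HH$ for every $\tau\in(0,c]$.
\end{lemma}

\begin{proof}
\step1 Suppose that $\OO\subset\overline\omega$. Then $\Sigma=\OO$ and $N=D\setminus\overline\omega$. By (H3) there is $\chi\in C^\infty(\overline D)$ equal to $1$ on $\OO$ and to $0$ on $N$.

Take any deterministic controlled trajectory on $[0,\tau]$ that starts from zero, and let $z$ be its time integral. By \eqref{ibp}, $z\in\mathcal D(A)$. Choose $\eta\in C_c^\infty(0,\tau)$ with integral $1$, and put $w(t)=\eta(t)\chi z$. Then $w'-Aw-\theta*Aw$ vanishes on $N$, so $w$ is also a trajectory controlled in $\omega$. Subtracting $w$ cancels the time integral on $\OO$ and does not change the final state. Thus $E_\tau$ contains every state reachable from zero, and these are dense by \eqref{uc}.

In the remaining steps, $\theta$ is not degenerate.

\step2 Let $\mathcal T$ be the set of $w\in C_c^\infty((0,\tau);\mathcal D(A))$ such that $f:=w'-Aw$ vanishes outside $\omega$. We show that, with $\rho$ as in \eqref{Lambda},
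\begin{equation}\label{key}
(\rho*w)(\tau)\in E_\tau\qquad\text{for all }w\in\mathcal T .
\end{equation}
Consider the equation
\[
\int_s^\tau k(t,s)v(t)\dd t=f(\tau-s),\qquad0\le s\le\tau .
\]
Both sides vanish at $s=\tau$, and $k(s,s)=e^{as}$. Differentiation therefore turns it into an equivalent Volterra equation of the second kind. This has a continuous solution $v$, and $v=\one_\omega v$. For scalar $\phi\in L^2(0,\tau)$, Fubini's theorem gives
\begin{equation}\label{id1}
\int_0^\tau(\mathcal K\phi)(t)v(t)\dd t=(\phi*f)(\tau).
\end{equation}
If $\phi\in C_c^\infty(0,\tau)$, then \eqref{Lambda}, \eqref{lap} and the identity $\Lambda(m(\lambda))=\lambda$ give
\[
\mathcal V\phi=\mathcal K(\phi'+a\phi+\rho*\phi).
\]
Combining this with \eqref{id1}, we get
\begin{equation}\label{id2}
\int_0^\tau(\mathcal V\phi)(t)v(t)\dd t=\big(\phi*(f'+af+\rho*f)\big)(\tau).
\end{equation}
Both sides are continuous in $\phi\in L^2(0,\tau)$, so \eqref{id2} holds for all such $\phi$. Take $\phi(s)=e^{-\lambda_ns}$ in \eqref{id1} and \eqref{id2}, and pair with $e_n$. Since $T*f=w$ and $T*f'=w'$, we obtain
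\[
\int_0^\tau K(t)v(t)\dd t=w(\tau)=0,\qquad
\int_0^\tau\Re(t)v(t)\dd t=w'(\tau)+aw(\tau)+(\rho*w)(\tau)=(\rho*w)(\tau).
\]
This proves \eqref{key}.

\step3 Let $p$ be orthogonal to the linear space $E_\tau$. Let $w\in\mathcal T$ and $\phi(s)=\langle w(s),p\rangle$. We show that $\phi=0$ by a classical argument on mean-periodic functions (see \cite{Sch}). The function
\[
\Psi(r)=\int_0^\tau\rho(r-s)\phi(s)\dd s=\frac1{2\pi i}\oint e^{\mu r}\hat\rho(\mu)\hat\phi(\mu)\dd\mu
\]
is entire. Small time translates of $w$ belong to $\mathcal T$, so \eqref{key} gives $\Psi(r)=0$ for real $r$ near $\tau$. Hence $\Psi=0$, and $\oint\mu^j\hat\rho\,\hat\phi\dd\mu=0$ for all $j\ge0$.

The Laurent series of $\hat\rho\,\hat\phi$ outside a large disc thus has no negative powers, so this product extends to an entire function. The function $\hat\phi$ is entire as well. If $\phi\ne0$, then $\hat\rho$ extends meromorphically to the Riemann sphere and is therefore rational. This contradicts the assumption on $\theta$.

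\step4 Let $w_0$ be a controlled trajectory of the heat equation that is zero up to time $\tau/4$ and has an arbitrary control on $(\tau/4,\tau/2)$. By Lemma \ref{lem:heat}, we can continue it so that it is zero from time $3\tau/4$ on. Its mollifications in time, with small enough width, belong to $\mathcal T$ and converge to $w_0$ uniformly. Step 3 gives $\langle w_0(\tau/2),p\rangle=0$. The states $w_0(\tau/2)$ are dense by Lemma \ref{lem:heat}, so $p=0$.
\end{proof}

\begin{lemma}\label{lem:frozen}
Suppose that (S) holds and (M) fails. Then there is a nonzero $p\in\HH$ such that $\langle y(c),p\rangle$ is deterministic for every admissible pair.
\end{lemma}

\begin{proof}
Write $\Lambda=Q_1/Q_0$ with real polynomials. The open set $\OO\setminus\overline\omega$ is not empty. Choose a nonzero $\varphi\in C_c^\infty(\OO\setminus\overline\omega)$, and put $p=Q_0(\Delta)\varphi$ and $q=Q_1(\Delta)\varphi$. The Fourier transform shows that $p\ne0$.

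The Laplace transform of $e(t)=\Re(t)p-K(t)q$ is
\[
\hat e(\lambda)=\frac m{\lambda^2}(m-A)^{-1}\big(\lambda Q_0(A)-Q_1(A)\big)\varphi .
\]
The polynomial $z\mapsto\lambda Q_0(z)-Q_1(z)$ vanishes at $z=m(\lambda)$, so it is divisible by $m(\lambda)-z$. Hence $\hat e(\lambda)$ is a polynomial in $\Delta$ applied to $\varphi$. It follows that $e(t)$ vanishes outside $\operatorname{supp}\varphi$ for every $t$.

Both $\one_\omega u$ and $g(y)$ vanish on $\operatorname{supp}\varphi$. So \eqref{mild} and \eqref{int} give
\[
\langle y(c),p\rangle=\Big\langle\int_0^cy\dd s,\,q\Big\rangle+\langle y(0),e(c)\rangle=\langle y(0)-y_0,\,q/b\rangle+\langle y(0),e(c)\rangle .
\]
The right side is deterministic.
\end{proof}

\begin{theorem}\label{thm:main}
Assume (R) and (H1)--(H3), and let $c>0$ and $y_0\in\HH$. System \eqref{sys} is approximately controllable if and only if both (S) and (M) hold.
\end{theorem}

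\begin{proof}
\step1 Suppose that the system is approximately controllable. Lemma \ref{lem:nec}(ii) gives (S). If (M) failed, take $p$ from Lemma \ref{lem:frozen}. Every admissible pair would then satisfy $\|y(c)-W(c)p\|_2\ge\sqrt c\,\|p\|$, which is a contradiction.

\step2 Assume (S) and (M). We steer only during a short final interval, a device used for bounded nonlinearities in \cite{BG}. Let $X^0$ solve \eqref{X} with $\tilde y=0$. Given $\xi\in L^2(\Omega,\FF_c;\HH)$ and $\varepsilon>0$, put $\eta=\xi-\bar y(c)-X^0(c)$. Choose $0<\tau<\min(c,\varepsilon^2)$ such that $\|\eta-\EE[\eta\mid\FF_{c-\tau}]\|_2<\varepsilon$.

By Lemma \ref{lem:dense}, there are a finite partition $(\Omega_i)$ of $\Omega$ into sets of $\FF_{c-\tau}$ and elements $\eta_i\in E_\tau$ such that
\[
\Big\|\eta-\sum_i\one_{\Omega_i}\eta_i\Big\|_2<2\varepsilon .
\]
Let $v_i$ correspond to $\eta_i$ in the definition of $E_\tau$, and set
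\[
\tilde u(s)=\one_{\{s>c-\tau\}}\sum_i\one_{\Omega_i}v_i(c-s).
\]
This control belongs to $L^2_\FF(J;\HH)$. Its trajectory $\tilde y$ is zero on $[0,c-\tau]$, and it satisfies $b\int_0^c\tilde y\dd s=0$ and $\tilde y(c)=\sum_i\one_{\Omega_i}\eta_i$.

Let $y=\bar y+\tilde y+X$ be the mild solution given by Lemma \ref{lem:build}. Uniqueness for \eqref{X} on $[0,c-\tau]$ gives $X=X^0$ there. So the integrands defining $X(c)$ and $X^0(c)$ differ only on $(c-\tau,c)$. Since $g$ and $\Re_0$ are bounded, $\|X(c)-X^0(c)\|_2\le C\sqrt\tau$, with $C$ independent of $\tau$ and $\tilde u$. Therefore $\|y(c)-\xi\|_2\le(2+C)\varepsilon$.
\end{proof}

\begin{remark}
Hypothesis (H3) is used only for sufficiency. The proof that (S) is necessary uses only deterministic targets, whereas the proof that (M) is necessary uses a random one. For $\theta=0$ we may take $Q_0=1$ in Lemma \ref{lem:frozen}. So, without memory and under (S), the final state is deterministic on all of $\OO\setminus\overline\omega$.
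\end{remark}

\section{Examples}\label{sec:ex}

\noindent\textbf{The effect of geometry and memory.} Take
\[
D=(0,1),\qquad\omega=(\tfrac25,\tfrac35),\qquad\OO=(\tfrac1{10},\tfrac15),\qquad\theta(t)=\varepsilon e^{-t},\quad\varepsilon\in\mathbb R,
\]
and a Lipschitz additive noise coefficient $g=g(x)$. Then $\Sigma=(0,\frac25)$ and $N=(\frac35,1)$, so (H3) holds.

By Theorem \ref{thm:exist}, an admissible pair exists exactly when $g=0$ on $(0,\frac25)$. A nonzero noise supported in $(\frac14,\frac13)$ excludes every solution, even though it stays away from $\OO$. When $g=0$ on $(0,\frac25)$, Theorem \ref{thm:main} and Lemma \ref{lem:exp} show that the system is approximately controllable exactly when $\varepsilon\notin\{0,-1\}$.

\medskip
\noindent\textbf{A nonlinear nonlocal term.} The example of \cite[Section 5]{Ly} is the heat equation with memory on $D=(0,1)$, with a bounded nonlinear drift, a bounded control operator, and
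\[
g(t,y)=\frac{y}{(1+e^t)(1+y^2)},\qquad y(0)=\int_0^12s^2\cos\big(y(s)/s\big)\dd s .
\]
Take $c=1$ and any kernel satisfying (R), for instance $\theta(t)=e^{-t}$. Lemma \ref{lem:term} applies to every adapted mild solution, with $\zeta'(t,y)h=-2t\sin(y/t)h$. It gives $y(1)\sin y(1)=0$. So, almost surely, $y(1,x)\in\pi\mathbb Z$ for almost every $x$.

By \eqref{sub}, $\|(-A)^{1/3}\Re(t)\|\le Ct^{-1/3}$, which is square integrable. Hence $y(1)\in\mathcal D((-A)^{1/3})$ almost surely. Its sine series then converges absolutely, so $y(1)$ is continuous and vanishes at $x=0$. It follows that $y(1)=0$.

The set of final states is thus contained in $\{0\}$, for every bounded control operator. The approximate controllability asserted for this example in \cite{Ly} therefore does not hold for adapted solutions.

\section{Conclusion}

In a stochastic system, an integral initial condition is an exact constraint on the control. Under (R) and (H1)--(H3), we have characterized approximate controllability of \eqref{sys} by a separation property of the control region and a condition on the memory symbol. For additive noise, the separation property also characterizes solvability. Memory, which in general destroys null controllability, can be what makes the nonlocal system approximately controllable.

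The characterization does not cover kernels outside (R), configurations in which $\Sigma$ touches another chamber, or nonlinear drifts. For nonlinear nonlocal terms we have proved only the necessary condition of Lemma \ref{lem:term}.

\end{document}
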